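# High-dimensional Longitudinal Inference via an Augmented Dantzig Selector: The Sharp Sparsity Condition and an $n^{3/4}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much sparsity is needed for normal inference on one coefficient of a high-dimensional linear model with clustered observations and unknown within-cluster covariance. Let $s$ and $s_v$ be the sparsities of the coefficient vector and of the projection direction. Existing theory for the de-sparsified Dantzig selector assumes $\max\{s,s_v\}\log p=o(\sqrt n)$. We construct an estimator from convex programs that is asymptotically normal whenever $\min\{s,s_v\}\log p=o(\sqrt n)$ and $s\log p=o(n^{3/4})$. Under a correct working covariance, its variance does not exceed the Gaussian efficiency bound. When $s\le p^\gamma$ with $\gamma<1/2$, both conditions are necessary for any procedure, and the minimax rate is
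$$n^{-1/2}+\min\{s,s_v\}\frac{\log p}{n}+\Big(\frac{s\log p}{n}\Big)^2 .$$
The last term is the cost of not knowing the within-cluster covariance. It is present even for Gaussian clusters of size two with a correctly specified exchangeable correlation.

## 1 Introduction

Longitudinal studies in genetics, medicine and economics often record many more covariates than subjects. Generalized estimating equations (GEE) handle the dependence within a subject by weighting residuals with an estimated working covariance. In fixed dimension, estimating this matrix has no first-order cost (Liang and Zeger, 1986).

Huey (2025) carries this approach to $p\gg n$ by de-sparsifying a Dantzig selector. Let $v$ be the relevant column of the inverse of the weighted design covariance, and let $s$ and $s_v$ be the sparsities of $\beta$ and $v$. Theorem 2.1 of that paper gives asymptotic normality for $n$ clusters of fixed size under
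$$\max\{s,s_v\}\log p=o(\sqrt n),\qquad \|v\|_1=O(1),\tag{1.1}$$
with the covariance estimated from an additional independent sample.

For independent Gaussian observations, only the smaller of the two sparsities has to be $o(\sqrt n/\log p)$, and $s$ can be nearly as large as $n/\log p$. Clustering adds only finitely many covariance parameters, so one might expect the same here. We show that this is false. The exact replacement for (1.1) is
$$\min\{s,s_v\}\log p=o(\sqrt n)\qquad\text{and}\qquad s\log p=o(n^{3/4}).\tag{1.2}$$

### 1.1 Related Work

Huey (2025) builds on the projected estimating equations of Neykov et al. (2018). Xia and Shojaie (2022) study a similar GEE estimator under a rate condition that implies the sparsity part of (1.1). Fang et al. (2020) use quadratic inference functions, and Li et al. (2022) treat mixed models through a proxy covariance. Zhou and Zhang (2026) learn a covariate-dependent covariance and obtain oracle power when $s=o(n^{1/3})$ and the nonzero nuisance coefficients are sufficiently large. We know of no earlier result in which an unknown covariance of fixed dimension changes the minimax rate for a coefficient.

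For independent observations, Javanmard and Montanari (2018) and Bellec and Zhang (2022) obtain conditions in terms of $\min\{s,s_v\}$ for Gaussian designs. Bradic et al. (2022) and Liu et al. (2023) allow a dense outcome model when the projection is sufficiently sparse, and Bradic et al. (2019a) treat approximate sparsity. Thus the first condition in (1.2) is the expected one, and its lower bound is essentially that of Ren et al. (2015), Cai and Guo (2017) and Javanmard and Montanari (2018). We use their sparse mixture method for the second condition too, but with a new pair of hypotheses.

The closest upper bound is that of Bradic et al. (2019b), where $n^{3/4}/\log p$ appears as a sufficient sparsity level for average treatment effects with independent data. From that paper and Bradic et al. (2019a) we take the idea of fitting the weights on the evaluation fold and the regression on another fold, and then using the optimality conditions of both. Our program for $v$ is a dual form of the one in Javanmard and Montanari (2014). Adding a fitted vector to the constraints of an $\ell_1$ program also occurs in Liu et al. (2023). We use that device, over all pairs of time points, to control the error of the working covariance.

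### 1.2 Notation

For matrices, $\|\cdot\|_2$, $\|\cdot\|_{\rm Fr}$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. The cluster size $K$ is fixed, while $p\ge2$, $s$ and $s_v$ may depend on $n$. The symbols $O_p$ and $o_p$ are uniform over the class of laws under discussion.

| Symbol | Meaning |
|---|---|
| $X_i$, $X_{it}^T$, $X_i^\ell$ | $K\times p$ design of cluster $i$, its row $t$, its column $\ell$ |
| $\mathbb P_F$ | Average over the clusters in an index set $F$ |
| $\Sigma_A$, $S_A^F$ | $\mathbb E[X_i^TAX_i]$ and $\mathbb P_F[X_i^TAX_i]$, for symmetric $A$ |
| $\lVert u\rVert_F$ | Empirical seminorm $(\mathbb P_F\lVert X_iu\rVert_2^2)^{1/2}$ |
| $L$, $\tau$, $\delta$ | $\log\max\{p,n\}$, $\sqrt{L/n}$, $\sqrt{sL/n}$ |
| $r_n$ | $\min\{s,s_v\}\tau^2+\delta^4$ |

Condition (1.2) is equivalent to $\sqrt n\,r_n\to0$. Indeed, both hold automatically when $p\le n^{1/4}$, and otherwise $\log p\le L\le4\log p$.

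### 1.3 Contribution

1. We give an estimator that is uniformly asymptotically normal under (1.2) (Theorem 2.1). It does not use $s$ or $s_v$, and needs neither a bound on $\|v\|_1$ nor an additional sample. It allows subgaussian designs, heteroscedastic errors and a misspecified working covariance.
2. We show that the efficiency guarantee of Huey (2025) extends to this larger range (Theorem 3.1).
3. We prove that (1.2) is necessary and that our estimator attains the minimax rate $n^{-1/2}+r_n$ (Theorem 3.2). The term $(s\log p/n)^2$ is unavoidable even when $s_v=1$.
4. We show that a new estimator is needed, because the original one can fail once $s\log p\gg n^{2/3}$ (Proposition 3.3).

## 2 Set-Up

### 2.1 Data and Model

We observe iid clusters $(X_i,Y_i)$, $i=1,\dots,n$, with
$$Y_i=X_i\beta+\varepsilon_i\in\mathbb R^K,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\qquad V=\mathbb E[\varepsilon_i\varepsilon_i^T].$$
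The target is $\beta_j$.

A *working structure* is a fixed measurable map $\Pi$ on symmetric $K\times K$ matrices. It turns a matrix of residual second moments into a working covariance. The unstructured choice is $\Pi(U)=U$. The exchangeable and AR(1) choices are $\Pi(U)=\sigma^2R(\rho)$, where $R(\rho)$ is the corresponding correlation matrix, $\sigma^2=\operatorname{tr}(U)/K$, and $\sigma^2\rho$ is the average off-diagonal or lag-one entry of $U$. Put
$$W=\Pi(V)^{-1},\qquad v=\Sigma_W^{-1}e_j .$$
Up to a factor $K$, this is the projection vector of Huey (2025).

### 2.2 Method of Inference

Discarding at most two clusters, assume $n=3m$, and divide the clusters into folds $F_1,F_2,F_3$ of size $m$. Let $\lambda=C_0\tau$. For an index set $F$ and a positive definite matrix $A$, define
$$v^F(A)\in\arg\min_{u\in\mathbb R^p}\Big\{\tfrac12u^TS_A^Fu-u_j+\lambda\|u\|_1\Big\}.\tag{2.1}$$

**Step 1 (Working covariance).** Compute the Dantzig selector (Candès and Tao, 2007)
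$$\hat\beta\in\arg\min\big\{\|b\|_1:\ \|\mathbb P_{F_1}X_i^T(Y_i-X_ib)\|_\infty\le\lambda\big\}.\tag{2.2}$$
Set $\hat V=\mathbb P_{F_1}(Y_i-X_i\hat\beta)(Y_i-X_i\hat\beta)^T$ and $\hat W=\Pi(\hat V)^{-1}$.

**Step 2 (Augmented Dantzig selector).** Let $\tilde v=v^{F_2}(\hat W)$. Form one extra column $X_i^0=X_i\tilde v/\|\tilde v\|_{F_2}$, with $0/0=0$, and compute
$$\tilde\beta\in\arg\min\Big\{\|b\|_1:\ \max_{0\le\ell\le p}\big\|\mathbb P_{F_2}X_i^\ell(Y_i-X_ib)^T\big\|_{\max}\le\lambda\Big\}.\tag{2.3}$$

**Step 3 (De-sparsifying).** Let $\hat v=v^{F_3}(\hat W)$. For $i\in F_3$ put $\hat w_i=\hat WX_i\hat v$ and $\hat\varepsilon_i=Y_i-X_i\tilde\beta$, and set
$$T=\tilde\beta_j+\mathbb P_{F_3}\hat w_i^T\hat\varepsilon_i .$$

Run these steps for the three cyclic orderings of the folds, and let $\hat T_n$ be the average of the three values of $T$. Each cluster receives exactly one pair $(\hat w_i,\hat\varepsilon_i)$. Define
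$$\hat\Delta=\frac1n\sum_{i=1}^n(\hat w_i^T\hat\varepsilon_i)^2,\qquad \hat U_n=\sqrt n\,\hat\Delta^{-1/2}(\hat T_n-\beta_j).$$
Minimizers are chosen as measurable functions of the inputs of their programs. A program with no solution returns $0$, and $\hat W=I$ if $\Pi(\hat V)$ is not positive definite.

**Remark 1 (Role of the Extra Column).** Sparsity of $v$ refers to $W$, and $\Sigma_{\hat W}^{-1}e_j$ may be dense. The mismatch contributes the bias $v^T\Sigma_{\hat W-W}(\tilde\beta-\beta)$. Here $\hat W-W$ can have order $\delta^2$ and $\tilde\beta-\beta$ order $\delta$, so an ordinary fit can leave a bias of order $\delta^3$. The $K^2$ constraints with $\ell=0$ make $v^T\Sigma_A(\tilde\beta-\beta)$ of order $\tau+\delta^2$ for all bounded $A$ at once. The bias then becomes $O(\tau^2+\delta^4)$, whatever the direction of $\hat W-W$.

### 2.3 Main Theoretical Results

Fix a constant $M\ge2$, and write $\|\cdot\|_{\psi_2}$ for the subgaussian norm.

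**Assumption 1 (A1).** Conditionally on $X_i$, each $\varepsilon_{it}$ has subgaussian norm at most $M$, and $\operatorname{Var}(\varepsilon_i\mid X_i)\succeq M^{-1}I$.

**Assumption 2 (A2).** $\|X_{it}^Tu\|_{\psi_2}\le M\|u\|_2$ for all $t$ and $u$, and $\Sigma_I\succeq M^{-1}I$.

**Assumption 3 (A3).** The eigenvalues of $\Pi(V)$ lie in $[M^{-1},M]$, and $\|\Pi(U)-\Pi(V)\|_2\le M\|U-V\|_2$ whenever $\|U-V\|_2\le M^{-1}$.

For $1\le s,s_v\le p$, let $\mathcal P(s,s_v)$ be the set of laws satisfying A1–A3 with $\|\beta\|_0\le s$ and $\|v\|_0\le s_v$.

**Remark 2 (Discussion of Assumptions).** These are the tail and eigenvalue conditions of Huey (2025), without independence of $\varepsilon_i$ and $X_i$. The Lipschitz condition makes explicit the regularity of moment-based covariance estimators. Dependence among the rows of $X_i$ is unrestricted. Taking $s_v=p$ imposes no sparsity on $v$.

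**Theorem 2.1.** *There is $C_*=C_*(K,M)$ such that, for each constant $C_0\ge C_*$, there is $c_0>0$ for which the following hold uniformly over $\mathcal P(s,s_v)$.*

*(a) If $sL\le c_0n$, there are vectors $w_i$, depending on the data only through the covariates, such that*
$$\hat T_n-\beta_j=\frac1n\sum_{i=1}^nw_i^T\varepsilon_i+O_p\big(r_n+\delta n^{-1/2}\big)=O_p\big(n^{-1/2}+r_n\big).$$

*(b) If (1.2) holds, then $\hat\Delta$ lies between two positive constants with probability tending to one, and*
$$\sup_{P\in\mathcal P(s,s_v)}\ \sup_{x\in\mathbb R}\ \big|P(\hat U_n\le x)-\Phi(x)\big|\to0 .$$

The proof is in Appendix A.1. Thus $\hat T_n\pm z_{1-\alpha/2}(\hat\Delta/n)^{1/2}$ is a uniformly valid asymptotic confidence interval of length $O_p(n^{-1/2})$.

## 3 Efficiency and Optimality in High-Dimensional Models

### 3.1 The Asymptotic Variance

With Gaussian errors independent of the design, the Fisher information for $\beta$ is $\Sigma_{V^{-1}}$. The efficiency bound that Huey (2025) adapts from Janková and van de Geer (2018) is $[\Sigma_{V^{-1}}^{-1}]_{jj}$.

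**Theorem 3.1.** *Assume the conditions of Theorem 2.1(b).*

*(a) If $\operatorname{Var}(\varepsilon_i\mid X_i)=V=\Pi(V)$, then $\hat\Delta\le[\Sigma_{V^{-1}}^{-1}]_{jj}+o_p(1)$.*

*(b) If $s_vL=o(n)$, then*
$$\hat T_n-\beta_j=\frac1n\sum_{i=1}^nv^TX_i^TW\varepsilon_i+o_p(n^{-1/2}).$$

The proof is in Appendix A.2. When $W=V^{-1}$, the summand in (b) is the efficient influence function of the Gaussian model.

### 3.2 Necessity of the Sparsity Conditions

For the converse, the working structure must estimate something besides an overall scale.

**Assumption 4 (A4).** $\Pi$ is Lipschitz near $I$. There are symmetric matrices $R(\rho)=I+\rho H+O(\rho^2)$, $\rho\ge0$, with $H\ne0$ and $\operatorname{tr}H=0$, such that $\Pi(\sigma^2R(\rho))=\sigma^2R(\rho)$ for $(\sigma^2,\rho)$ near $(1,0)$.

This holds for the exchangeable, AR(1) and unstructured choices for every $K\ge2$, and it cannot hold for $K=1$. Rescaling $\rho$, we take $\|H\|_2\le1/4$.

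Let $\mathcal G(s,s_v)$ consist of the laws in $\mathcal P(s,s_v)$ for which $X_i$ is centered Gaussian, $\varepsilon_i\sim N(0,V)$ is independent of $X_i$, $\Pi(V)=V$, and $\|\beta\|_2\le1$.

**Theorem 3.2.** *Assume A4, and let $M$ be sufficiently large in terms of $K$ and $\Pi$. Fix $\gamma<1/2$. Suppose $2\le s\le p^\gamma$, $sL\le n$ and $s_v\ge2$.*

*(a) There is $c>0$ such that, for all large $n$,*
$$\inf_{T_n}\ \sup_{P\in\mathcal G(s,s_v)}P\big(|T_n-\beta_j|\ge c(n^{-1/2}+r_n)\big)\ge\frac13 .$$

*(b) If (1.2) fails, there are no statistics $T_n$ and $\Lambda_n>0$ such that, uniformly over $\mathcal G(s,s_v)$,*
$$\Lambda_n=O_p(1)\qquad\text{and}\qquad\sqrt n\,\Lambda_n^{-1/2}(T_n-\beta_j)\xrightarrow{d}N(0,1).$$
*This remains true if the class is restricted by $\|v\|_1\le2$.*

*For $s_v=1$, part (a) holds with $\delta^4$ in place of $r_n$, and the conclusion of (b) holds whenever $s\log p\neq o(n^{3/4})$.*

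The proof is in Appendix A.3. In this regime, Theorems 2.1 and 3.2 show that normal inference at the parametric rate is possible **if and only if** (1.2) holds. They also identify $n^{-1/2}+r_n$ as the minimax rate when $sL\le c_0n$.

**Remark 3 (Source of the Barrier).** Suppose $s_v=1$ and $V$ is known. Since $v_j>0$, we have $v\propto e_j$, so $\mathbb E[(X_i^j)^TWX_i^\ell]=0$ for $\ell\ne j$. The ratio
$$\sum_i(X_i^j)^TWY_i\Big/\sum_i(X_i^j)^TWX_i^j$$
is then $\sqrt n$-consistent over $\mathcal G(s,1)$ for every $s$. With $V$ unknown, Theorem 3.2 rules out this rate when $sL\gg n^{3/4}$, and rules out consistency when $sL\asymp n$. The barrier is therefore due entirely to the unknown $K\times K$ matrix.

### 3.3 The Original Estimator

Write $T_n^{\rm DS}$ for the estimator of Huey (2025), which in our normalization is as follows. One sample of size $n$ gives $\hat W$ as in Step 1. An independent sample $F$ of size $n$ gives $\hat\beta$ as in (2.2), and also
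$$u^{\rm DS}=\arg\min\{\|u\|_1:\|S^F_{\hat W}u-e_j\|_\infty\le\lambda'\}.$$
Then $T_n^{\rm DS}$ is the value of $b_j$ that solves $(u^{\rm DS})^T\mathbb P_FX_i^T\hat W(Y_i-X_ib)=0$ with $b_{-j}=\hat\beta_{-j}$.

**Proposition 3.3.** *Assume A4, with $M$ as in Theorem 3.2. Let $\lambda,\lambda'$ be sufficiently large constant multiples of $\tau$. If $s<p$ and $n^{2/3}\ll sL\ll n$, there is a sequence of laws in $\mathcal G(s,1)$ under which $\sqrt n\,|T_n^{\rm DS}-\beta_j|\to\infty$ in probability.*

The proof is in Appendix A.4.

## 4 Discussion

Estimating a within-cluster covariance need not have a first-order cost in the range (1.2). Beyond that range, even a one-sparse projection direction and a correct one-parameter correlation model do not restore normal inference at the parametric rate.

Our results concern the linear model with fixed cluster size, and the tuning constant depends on $M$, as is usual for Dantzig-type estimators. The converse assumes $s\le p^\gamma$, so it exhibits the $n^{3/4}$ barrier when $p\ge n^{3/2+\epsilon}$ for some $\epsilon>0$. We do not determine the sharp condition for $s\gtrsim\sqrt p$, for growing $K$, or for nonlinear links.

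## Appendix A: Proofs

Constants $c,C>0$ may change between lines. They depend only on $K,M,C_0$ in the upper bounds, and may also depend on $\Pi,\gamma$ in the negative results. "With high probability" (w.h.p.) means with probability tending to one uniformly over the class. For the upper bounds, $n$ is large and $\tau\le\delta\le\sqrt{c_0}$ is small. Put $\eta=\tau+\delta^2\le2\delta$.

### A.1 Proof of Theorem 2.1

For $i$ in a fold $F$, define $w_i=WX_iv^F(W)$. By Lemma B.4, w.h.p.
$$c\le\frac1n\sum_i\|w_i\|_2^2\le C,\qquad\max_i\|w_i\|_2\le C\sqrt{\log n}.\tag{A.1}$$

**Part (a).** Consider one ordering of the folds, and let $h=\tilde\beta-\beta$. Then
$$T-\beta_j=\mathbb P_{F_3}\hat w_i^T\varepsilon_i+\mathcal B,\qquad\mathcal B=(e_j-S^{F_3}_{\hat W}\hat v)^Th .$$
Lemma B.5 gives $\mathcal B=O_p(r_n+\delta n^{-1/2})$. Next,
$$\hat w_i-w_i=(\hat W-W)X_i\hat v+WX_i\{\hat v-v^{F_3}(W)\}.$$
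Lemmas B.2 and B.3(a,b) therefore give, w.h.p.,
$$\mathbb P_{F_3}\|\hat w_i-w_i\|_2^2\le C\eta^2\le C\delta^2.\tag{A.2}$$
Condition on fold $F_1$ and on all covariates. These weights are then fixed, and the errors in $F_3$ are independent and centered. By Chebyshev's inequality, $\mathbb P_{F_3}(\hat w_i-w_i)^T\varepsilon_i=O_p(\delta n^{-1/2})$. Averaging over the three orderings proves the expansion. Its leading term is $O_p(n^{-1/2})$ by (A.1).

**Part (b).** Let
$$\Delta_n=\frac1n\sum_iw_i^T\operatorname{Var}(\varepsilon_i\mid X_i)w_i .$$
On (A.1), $c\le\Delta_n\le C$. Given all covariates, the $n$ variables $w_i^T\varepsilon_i$ are independent and centered, with absolute third moments at most $C\|w_i\|_2^3$. By the Berry–Esseen theorem, on (A.1) the conditional distribution function of $(n\Delta_n)^{-1/2}\sum_iw_i^T\varepsilon_i$ is within $C\sqrt{\log n/n}$ of $\Phi$. Under (1.2), $\sqrt n\,r_n\to0$ and $\delta=o(n^{-1/8})$, so the remainder in (a) is $o_p(n^{-1/2})$.

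It remains to show $\hat\Delta-\Delta_n=o_p(1)$. For $i\in F_3$,
$$\hat w_i^T\hat\varepsilon_i-w_i^T\varepsilon_i=(\hat w_i-w_i)^T\hat\varepsilon_i-w_i^TX_ih .$$
The vector $h$ is independent of fold $F_3$, and $\|h\|_2\le C\delta$ w.h.p. by Lemma B.5. Hence, w.h.p., $\|h\|_{F_3}\le C\delta$ by Lemma B.1(a), and $\max_{i\in F_3}\|\hat\varepsilon_i\|_2\le C\sqrt{\log n}$ by subgaussianity. By (A.1) and (A.2), the displayed differences have mean square $O_p(\delta^2\log n)=o_p(1)$.

Finally, $n^{-1}\sum_i(w_i^T\varepsilon_i)^2$ has conditional mean $\Delta_n$. On (A.1), its conditional variance is at most $Cn^{-2}\sum_i\|w_i\|_2^4\le C\log n/n$. Thus $\hat\Delta=\Delta_n+o_p(1)$, and Slutsky's theorem completes the proof. ∎

### A.2 Proof of Theorem 3.1

In (a), $WVW=W$. By Lemma B.3(a) and Chebyshev's inequality, w.h.p.
$$\Delta_n=\frac13\sum_Fv^F(W)^TS_W^Fv^F(W)\le\frac13\sum_Fv^TS^F_Wv=v^T\Sigma_Wv+O_p(n^{-1/2}),$$
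where the sums run over the three folds. Now use $v^T\Sigma_Wv=[\Sigma_W^{-1}]_{jj}$ and $\hat\Delta=\Delta_n+o_p(1)$.

In (b), Lemma B.3(c) with $A=W$ gives $n^{-1}\sum_i\|w_i-WX_iv\|_2^2\le Cs_v\tau^2\to0$ w.h.p. Conditioning on the covariates, we get $n^{-1}\sum_i(w_i-WX_iv)^T\varepsilon_i=o_p(n^{-1/2})$. Apply Theorem 2.1(a). ∎

### A.3 Proof of Theorem 3.2

**Part (a).** Suppose $\beta_j$ is constant under each of two priors, the two values differ by $d$, and the two mixture laws of the sample are within total variation $1/3$. By the two-point testing bound, every estimator errs by at least $d/2$ with probability at least $1/3$ under some law in the supports.

First take independent standard normal covariate entries and errors, and compare $\beta=0$ with $\beta=e_j/(2\sqrt{nK})$. Both laws belong to $\mathcal G(1,1)$. The Kullback–Leibler divergence of the samples is $1/8$, so their total variation distance is at most $1/4$. This gives the term $n^{-1/2}$, which suffices when $p\le n^{1/4}$.

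When $p>n^{1/4}$, apply Lemma B.7 with $t^2=\kappa k\tau^2$. Part (i) with $k=\min\{s,s_v\}-1$ gives $d\ge c\min\{s,s_v\}\tau^2$. Part (ii) with $k=s-1$ gives $d\ge c\delta^4$. The largest of the three bounds proves (a).

**Part (b).** Along a subsequence, $p>n^{1/4}$ and one of the following holds.

- $\sqrt n\,\delta^4\ge c$. Use Lemma B.7(ii) as above.
- $\sqrt n\min\{s,s_v\}\tau^2\ge c$. Use Lemma B.7(i) with $k=\min\{s-1,s_v-1,\lfloor\sqrt n\rfloor\}$ and $t^2=\min\{\kappa k\tau^2,n^{-1/2}\}$.

In both cases we obtain mixtures $Q_0,Q_1$ of laws with $\|v\|_1\le2$. Their total variation distance tends to zero, and their values $b_0,b_1$ of $\beta_j$ satisfy $\sqrt n|b_0-b_1|\ge c$.

Suppose $T_n,\Lambda_n$ exist, and put $U_a=\sqrt n\,\Lambda_n^{-1/2}(T_n-b_a)$ for $a=0,1$. Then $U_a\to N(0,1)$ under $Q_a$, so both converge to $N(0,1)$ under $Q_0$. The sign of $U_0-U_1$ is nonrandom, so under $Q_0$
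$$\mathbb E|\arctan U_0-\arctan U_1|=|\mathbb E\arctan U_0-\mathbb E\arctan U_1|\to0 .$$
By tightness, $U_0-U_1\to0$ in probability. Since $|U_0-U_1|\ge c\Lambda_n^{-1/2}$, this contradicts $\Lambda_n=O_p(1)$.

Only the applications of Lemma B.7(i) used $s_v\ge2$, which proves the statements for $s_v=1$. ∎

### A.4 Proof of Proposition 3.3

Use the Gaussian family of Appendix B.2 with $k=s$, $t=\delta$ and any fixed $a\in\mathcal A_k$. With $V_0$ from (B.6), choose
$$(b,\theta,G,V)=(0,t,H,I),\qquad\Gamma=(V_0-I)/t^2=I+H+O(t^2).$$
By (B.5), $\operatorname{Var}(Y)=V_0$ and $v=e_j/K$. The law belongs to $\mathcal G(s,1)$ for large $n$, and $\beta_j=0$.

The vector $\mathbb E[X^TY]=(0,\ t\operatorname{tr}(\Gamma)a)$ has supremum norm at most $2K\tau$. By Bernstein's inequality, zero is feasible for the Dantzig selector in both samples w.h.p., so both fits vanish. Since $\Pi(V_0)=V_0$, A4 gives $\hat W=V_0^{-1}+O_p(n^{-1/2})$. By (B.6) and $t^2\gg n^{-1/3}$,
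$$\frac{\operatorname{tr}(\hat WH)}{\operatorname{tr}\hat W}=-(1+o_p(1))\frac{t^2\|H\|_{\rm Fr}^2}{K}.\tag{A.3}$$

Write $S=S^F_{\hat W}$. By (B.5) and Lemma B.1(a), $S_{jj}=K+o_p(1)$ and, w.h.p.,
$$\max_{\ell\ne j}|S_{\ell j}|\le C\tau+Ct^2/\sqrt s\le C'\tau,$$
where $C'$ does not depend on the tuning constants. So $(1-\lambda')e_j/S_{jj}$ is feasible in the program for $u^{\rm DS}$. Every feasible $u$ satisfies $1-\lambda'\le S_{jj}|u_j|+C'\tau\|u_{-j}\|_1$, so this vector is the unique minimizer. Therefore, w.h.p.,
$$T_n^{\rm DS}=\frac{\mathbb P_F(X_i^j)^T\hat WY_i}{\mathbb P_F(X_i^j)^T\hat WX_i^j}=t\,\frac{\operatorname{tr}(\hat WH)}{\operatorname{tr}\hat W}+O_p(n^{-1/2}).$$
By (A.3) this has exact order $t^3\gg n^{-1/2}$. ∎

## Appendix B: Proofs of Important Lemmas

### B.1 Lemmas Needed for Theorems 2.1 and 3.1

We use three standard facts (Vershynin, 2010).

- A product of two subgaussian variables has subexponential norm at most a constant times the product of their subgaussian norms.
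- (Bernstein) An average of $N$ independent centered variables with subexponential norms at most $b$ exceeds $xb$ in absolute value with probability at most $2\exp(-cN\min\{x^2,x\})$.
- (Hoeffding) If the $\xi_i$ are independent and centered with $\|\xi_i\|_{\psi_2}\le b$, then $\|\sum_ia_i\xi_i\|_{\psi_2}\le Cb\|a\|_2$.

**Lemma B.1 (Concentration).** *Fix $F$ with $|F|\ge n/4$. Each statement below holds with probability at least $1-Cn^{-2}$, with constants depending only on $K,M$.*

*(a) For a fixed $u$: $\|u\|_F\le C\|u\|_2$, and $\|(S_A^F-\Sigma_A)u\|_\infty\le C\tau\|A\|_2\|u\|_2$ simultaneously for all $A$.*

*(b) Simultaneously for all $u$: $\|u\|_2\le C(\|u\|_F+\tau\|u\|_1)$.*

*(c) $\max_\ell\|e_\ell\|_F\le C$ and $\|\mathbb P_F\varepsilon_i\varepsilon_i^T-V\|_2\le C\tau$.*

*(d) If $z_i^0,\dots,z_i^p\in\mathbb R^K$ are functions of the covariates and of the outcomes outside $F$, then $\|\mathbb P_Fz_i^\ell\varepsilon_i^T\|_{\max}\le C\tau(\mathbb P_F\|z_i^\ell\|_2^2)^{1/2}$ for all $\ell$.*

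*Proof.* Apply Bernstein's inequality with $x=C\tau\le1$ to the centered versions of $X_{it\ell}X_{it'}^Tu$, $\|X_iu\|_2^2$, $\|X_i^\ell\|_2^2$ and $\varepsilon_{it}\varepsilon_{it'}$. There are at most $Cp$ averages, and each bound fails with probability at most $2e^{-3L}$. This proves (a) and (c). Hoeffding's inequality, conditionally on the covariates and the outcomes outside $F$, gives (d) in the same way.

For (b) we use a standard argument (cf. Loh and Wainwright, 2012). Let $k=\lfloor c_1/\tau^2\rfloor\ge1$. The unit spheres of the coordinate subspaces of dimension $\min\{k,p\}$ have $1/4$-nets with at most $(9p)^k$ points in total. For small $c_1$, Bernstein's inequality and a union bound give $|a^T(S_I^F-\Sigma_I)b|\le1/(8M)$ for all pairs of net points, with probability at least $1-2e^{-cn}$. The bound $1/(4M)$ then holds for all $k$-sparse unit vectors $a,b$.

Sort the coordinates of $u$ by magnitude and cut them into blocks of size $k$. The Euclidean norms of the blocks sum to at most $\|u\|_2+\|u\|_1/\sqrt k$. Hence
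$$\|u\|_F^2\ge\frac{\|u\|_2^2}{M}-\frac{(\|u\|_2+\|u\|_1/\sqrt k)^2}{4M}\ge\frac{\|u\|_2^2-\|u\|_1^2/k}{2M},$$
which gives (b). ∎

We have $\|v\|_2\le M^2$ and $\Sigma_Wv=e_j$. Let $\mathcal E_F$ be the event that Lemma B.1(b) holds and
$$\|S_W^Fv-e_j\|_\infty\le\lambda/2,\qquad\|v\|_F+\|e_j\|_F\le C.$$
It depends only on the covariates in $F$. By Lemma B.1 we can choose $C_*(K,M)$ so that $P(\mathcal E_F)\ge1-Cn^{-2}$ and $\beta$ is w.h.p. feasible in (2.2) and (2.3). For (2.3), note that $X_i^0$ depends only on fold $F_1$ and the covariates in $F_2$, and has empirical norm at most one. Thus Lemma B.1(d) applies to it.

**Lemma B.2 (Rates of Initial Estimators).** *On $\mathcal E_F$, if $\|\beta+h\|_1\le\|\beta\|_1$ and $\|S_I^Fh\|_\infty\le2K\lambda$, then*
$$\|h\|_F+\|h\|_2\le C\delta,\qquad\tau\|h\|_1\le C\delta^2.\tag{B.1}$$
*Moreover, $\|\hat W-W\|_2\le C\eta$ w.h.p.*

*Proof.* As in Bickel et al. (2009), the first hypothesis implies $\|h\|_1\le2\sqrt s\|h\|_2$. Since $\delta$ is small, Lemma B.1(b) gives $\|h\|_2\le C\|h\|_F$. Thus $\|h\|_F^2\le2K\lambda\|h\|_1\le C\delta\|h\|_F$, which proves (B.1).

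Feasibility of $\beta$ shows that (B.1) holds w.h.p. for $h=\hat\beta-\beta$ on $F_1$. Expanding the residuals and using Lemma B.1(c,d),
$$\|\hat V-V\|_2\le C\tau+2\|h\|_1\max_{1\le\ell\le p}\|\mathbb P_{F_1}X_i^\ell\varepsilon_i^T\|_2+\|h\|_{F_1}^2\le C\eta .$$
As $\eta$ is small, A3 transfers this bound to $\Pi(\hat V)$ and to its inverse. ∎

**Lemma B.3 (Projection Direction).** *On $\mathcal E_F$, let $A$ be any symmetric matrix with $d=\|A-W\|_2\le1/(2M)$. Then (2.1) has a solution, and every solution $u$ satisfies the following.*

*(a) $\|S_A^Fu-e_j\|_\infty\le\lambda$, $c\le\|u\|_F\le C$ and $\|u\|_2\le C$. If $A=W$, then $u^TS^F_Wu\le v^TS^F_Wv$.*

*(b) $\|u-v^F(W)\|_F\le Cd$.*

*(c) If $s_v\tau^2\le c_0$, then $\|u-v\|_F^2+\|u-v\|_2^2+\tau\|u-v\|_1\le C(s_v\tau^2+d^2)$.*

*Proof.* Omit the superscript $F$, and note that $A\succeq I/(2M)$. For every $x$,
$$x_j\le x^TS_Wv+\tfrac\lambda2\|x\|_1\le C\|x\|_F+\tfrac\lambda2\|x\|_1.\tag{B.2}$$
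The objective is therefore at least $\lambda\|x\|_1/2-C$, so a minimizer $u$ exists. It satisfies
$$S_Au=e_j-\lambda z,\qquad z\in\partial\|u\|_1.\tag{B.3}$$

(a) The first bound is immediate from (B.3). Multiplying (B.3) by $u$ and using (B.2) gives
$$u^TS_Au+\tfrac\lambda2\|u\|_1\le u^TS_Wv\le C\|u\|_F .$$
Hence $\|u\|_F+\tau\|u\|_1\le C$, and Lemma B.1(b) bounds $\|u\|_2$. When $A=W$, the same display and Cauchy–Schwarz give the variance comparison. Coordinate $j$ of (B.3) gives $1/2\le1-\lambda\le e_j^TS_Au\le C\|u\|_F$.

(b) Let $u^\circ=v^F(W)$. Monotonicity of the subdifferential gives $(u-u^\circ)^T(S_Au-S_Wu^\circ)\le0$. Thus
$$\frac{\|u-u^\circ\|_F^2}{2M}\le-(u-u^\circ)^TS_{A-W}u^\circ\le d\,\|u-u^\circ\|_F\|u^\circ\|_F .$$

(c) Let $g=u-v$. By (B.3),
$$g^TS_Ag=g^T(e_j-S_Wv)-g^TS_{A-W}v-\lambda z^Tg .$$
Also $z^Tg\ge\|u\|_1-\|v\|_1\ge\|g\|_1-2\sqrt{s_v}\|g\|_2$. With Lemma B.1(b), these give
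$$\frac{\|g\|_F^2}{2M}+\frac\lambda2\|g\|_1\le C(d+\sqrt{s_v}\,\tau)\|g\|_F+C\sqrt{s_v}\,\tau\lambda\|g\|_1 .$$
For small $c_0$, the last term is at most $\lambda\|g\|_1/4$. So $\|g\|_F^2+\tau\|g\|_1\le C(d^2+s_v\tau^2)$. This quantity is bounded, so Lemma B.1(b) gives the same bound for $\|g\|_2^2$. ∎

**Lemma B.4 (No Cluster Dominates).** *The bounds (A.1) hold w.h.p.*

*Proof.* The first follows from Lemma B.3(a). For the second, fix a fold $F$ and $i\in F$. Put $F'=F\setminus\{i\}$, $u=v^F(W)$ and $u'=v^{F'}((1-1/m)W)$. On $\mathcal E_F\cap\mathcal E_{F'}$ both are minimizers. The objective for $u$, as a function of $x$, equals the objective for $u'$ plus $(X_ix)^TWX_ix/(2m)$. Adding the two optimality inequalities gives
$$(X_iu)^TWX_iu\le(X_iu')^TWX_iu' .$$
The vector $u'$ and the event $\mathcal E_{F'}$ are independent of $X_i$, and $\|u'\|_2\le C$ on that event by Lemma B.3(a). By A2, $P(\|w_i\|_2>C\sqrt{\log n})\le Cn^{-2}$. Take a union bound over $i$. ∎

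**Lemma B.5 (Bias).** *With high probability, $h=\tilde\beta-\beta$ satisfies (B.1) on $F_2$. Moreover, $\mathcal B=O_p(r_n+\delta n^{-1/2})$.*

*Proof.* All inequalities below hold w.h.p. By Lemma B.2, we may apply Lemma B.3 with $A=\hat W$. Both $\beta$ and $\tilde\beta$ are feasible in (2.3), so $\|\mathbb P_{F_2}X_i^\ell(X_ih)^T\|_{\max}\le2\lambda$ for $0\le\ell\le p$. Taking traces gives $\|S^{F_2}_Ih\|_\infty\le2K\lambda$, and (B.1) follows. Taking inner products with any symmetric $A$, and using $\|\tilde v\|_{F_2}\le C$, gives
$$\|S_A^{F_2}h\|_\infty+|\tilde v^TS_A^{F_2}h|\le C\tau\|A\|_2.\tag{B.4}$$

If $s\le s_v$, Lemma B.3(a) gives $|\mathcal B|\le\lambda\|h\|_1\le Cs\tau^2\le Cr_n$, as required.

Suppose $s_v<s$, and put $\zeta=\sqrt{r_n}$, so that $\tau\le\zeta$ and $\delta^2\le\zeta$. Let $\Xi=\hat W-W$ and $g=\hat v-v$. Lemmas B.2 and B.3(c) give
$$\|\Xi\|_2+\|g\|_2+\|\tilde v-v\|_{F_2}\le C\zeta,\qquad\tau\|g\|_1\le C\zeta^2 .$$
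Since $e_j=\Sigma_{\hat W}v-\Sigma_\Xi v$,
$$\mathcal B=\underbrace{v^T(\Sigma_{\hat W}-S^{F_3}_{\hat W})h}_{\mathcal B_1}-\underbrace{v^T\Sigma_\Xi h}_{\mathcal B_2}-\underbrace{g^TS^{F_3}_{\hat W}h}_{\mathcal B_3}.$$

Given folds $F_1$ and $F_2$, the term $\mathcal B_1$ is a centered iid average with variance at most $C\|\hat W\|_2^2\|h\|_2^2/n$. Thus $\mathcal B_1=O_p(\delta n^{-1/2})$.

For $\mathcal B_2$, use Lemma B.1(a) with the fixed vector $v$, together with (B.1) and (B.4):
$$\begin{aligned}|\mathcal B_2|&\le\|(\Sigma_\Xi-S_\Xi^{F_2})v\|_\infty\|h\|_1+|\tilde v^TS^{F_2}_\Xi h|+\|\Xi\|_2\|v-\tilde v\|_{F_2}\|h\|_{F_2}\\&\le C\zeta(\delta^2+\tau+\zeta\delta)\le C\zeta^2 .\end{aligned}$$

For $\mathcal B_3$, note that $h$ is independent of fold $F_3$ and $g$ is independent of fold $F_2$. Apply Lemma B.1(a) conditionally, once to $h$ on $F_3$ and once to $g$ on $F_2$. With (B.4), this gives
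$$\begin{aligned}|\mathcal B_3|&\le\|g\|_1\|(S^{F_3}_{\hat W}-\Sigma_{\hat W})h\|_\infty+\|(\Sigma_{\hat W}-S_{\hat W}^{F_2})g\|_\infty\|h\|_1+\|g\|_1\|S^{F_2}_{\hat W}h\|_\infty\\&\le C(\zeta^2\delta+\zeta\delta^2+\zeta^2)\le C\zeta^2 .\end{aligned}$$
The three bounds prove the lemma. ∎

### B.2 Lemmas Needed for Theorem 3.2

Relabel so that $j=1$, drop the cluster index, and write $X=(D,Z_1,\dots,Z_q)$ with $q=p-1$ and columns in $\mathbb R^K$. Let $\mathcal A_k$ be the set of vectors in $\mathbb R^q$ with $k$ entries equal to $k^{-1/2}$ and the others zero.

For $a\in\mathcal A_k$ and symmetric $\Gamma,G$ with $\|\Gamma-I\|_2\le1/2$ and $\|G\|_2\le1/4$, let $X$ be centered Gaussian with
$$\operatorname{Var}(D)=I,\qquad Z_1,\dots,Z_q\ \text{iid}\ N(0,\Gamma),\qquad\operatorname{Cov}(D,Z_\ell)=a_\ell G .$$
The covariance of all entries of $X$ has eigenvalues in $[1/4,7/4]$. This law therefore exists, and satisfies A2 for large $M$. Let
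$$Y=bD+\theta\sum_\ell a_\ell Z_\ell+\varepsilon,\qquad\varepsilon\sim N(0,V)\text{ independent of }X,$$
so that $\beta=(b,\theta a)$. Direct calculation gives
$$\begin{gathered}\operatorname{Cov}(D,Y)=bI+\theta G,\qquad\operatorname{Cov}(Y,Z_\ell)=a_\ell(bG+\theta\Gamma),\\\operatorname{Var}(Y)=b^2I+2b\theta G+\theta^2\Gamma+V,\qquad\Sigma_Ae_1=\big(\operatorname{tr}A,\ \operatorname{tr}(AG)\,a\big).\end{gathered}\tag{B.5}$$
Every $V$ used below has the form $\sigma^2R(\rho)$ with $(\sigma^2,\rho)$ near $(1,0)$. By A4, $\Pi(V)=V$, and A1 and A3 hold for large $M$.

In the next two lemmas, assume
$$p>n^{1/4},\qquad1\le k\le p^\gamma,\qquad k\tau^2\le1,\qquad0<t^2\le\kappa k\tau^2,$$
where $\kappa$ is a sufficiently small constant. In particular $t^2\le\kappa$.

**Lemma B.6 (Undetectable Cross-Covariance).** *Let $P_a$ be a centered Gaussian law of $U=(D,Y)\in\mathbb R^{2K}$ and iid $Z_\ell\sim N(0,\Gamma)$, with $\operatorname{Var}(U)=\Psi$ and $\operatorname{Cov}(U,Z_\ell)=a_\ell B$. Suppose $\Psi,\Gamma,B$ do not depend on $a$, that $\Psi,\Gamma\succeq I/2$, and that $\|B\|_{\rm Fr}\le C_1t$. Let $P_*$ be the same law with $B=0$. If $\kappa$ is small in terms of $C_1$ and $\gamma$, then the uniform mixture of $P_a^{\otimes n}$ over $\mathcal A_k$ is within total variation $o(1)$ of $P_*^{\otimes n}$.*

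*Proof.* Standardize $U$ and the $Z_\ell$. This replaces $B$ by $\bar B=\Psi^{-1/2}B\Gamma^{-1/2}$, with $\|\bar B\|_{\rm Fr}\le2C_1t\le1/2$. Now $P_*$ is standard normal, and $P_a$ has covariance $I+J_a$, where
$$J_a=\begin{pmatrix}0&a^T\otimes\bar B\\a\otimes\bar B^T&0\end{pmatrix},\qquad\|J_a\|_2\le\tfrac12 .$$
The product $J_aJ_{a'}$ is block diagonal, with blocks $(a^Ta')\bar B\bar B^T$ and $aa'^T\otimes\bar B^T\bar B$. Gaussian integration therefore gives
$$\int\frac{dP_a\,dP_{a'}}{dP_*}=\det(I-J_aJ_{a'})^{-1/2}=\det\big(I-(a^Ta')\bar B\bar B^T\big)^{-1}\le\exp\big(2\,a^Ta'\,\|\bar B\|_{\rm Fr}^2\big).$$

For independent uniform $a,a'$, we have $a^Ta'=N/k$, where $N$ is the hypergeometric overlap of their supports. For small $\kappa$,
$$x:=2n\|\bar B\|_{\rm Fr}^2/k\le8C_1^2\kappa L\le(\tfrac12-\gamma)\log p .$$
The moment generating function of $N$ is at most that of a $\operatorname{Binomial}(k,k/q)$ variable (Hoeffding, 1963, Theorem 4). So the $\chi^2$ divergence of the mixture from $P_*^{\otimes n}$ satisfies
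$$1+\chi^2\le\mathbb Ee^{xN}\le\exp(k^2e^x/q)\le\exp(2p^{\gamma-1/2})\to1 .$$
Total variation is at most $\sqrt{\chi^2}/2$. ∎

**Lemma B.7 (Two Pairs of Priors).** *In each case below there are two priors, with $\beta_1$ constant under each, whose mixture laws for the sample are within total variation $o(1)$.*

*(i) The priors are supported on $\mathcal G(k+1,k+1)$, $\|v\|_1\le1+t\sqrt k$, and the values of $\beta_1$ differ by $t^2$.*

*(ii) The priors are supported on $\mathcal G(k+1,1)$, $\|v\|_1\le1$, and the values of $\beta_1$ differ by at least $ct^4$.*

*Proof.* (i) Draw $a$ uniformly, and take $\Gamma=I$ and $(b,\theta,G,V)=(-t^2,t,tI,I)$. Then
$$\Sigma_I=K\begin{pmatrix}1&ta^T\\ta&I\end{pmatrix},\qquad v=\frac{(1,-ta)}{K(1-t^2)} .$$
This has the stated sparsity and norm, since $K\ge2$. By (B.5),
$$\operatorname{Cov}(D,Y)=0,\qquad\operatorname{Var}(Y)=(1+t^2-t^4)I,\qquad\operatorname{Cov}(Y,Z_\ell)=a_\ell(t-t^3)I .$$
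Lemma B.6 applies. Its reference law $P_*$ belongs to $\mathcal G(1,1)$, with $\beta=0$, $V=(1+t^2-t^4)I$ and $\|v\|_1\le1$. Take the point mass at $P_*$ as the other prior.

(ii) Define
$$V_0=(1+t^2)R(t^2),\qquad b_0=t^2\,\frac{\operatorname{tr}(V_0^{-1}H)}{\operatorname{tr}(V_0^{-1})}=-\frac{\|H\|_{\rm Fr}^2}{K}\,t^4+O(t^6).\tag{B.6}$$
The expansion follows from $R(t^2)^{-1}=I-t^2H+O(t^4)$ and $\operatorname{tr}H=0$. Set
$$\Gamma=t^{-2}\big(V_0-I+2b_0t^2H-b_0^2I\big)=I+H+O(t^2).$$
Both priors use this $\Gamma$ and a uniformly drawn $a$. The remaining parameters are:

| | $b$ | $\theta$ | $G$ | $V$ |
|---|---|---|---|---|
| Prior 0 | $b_0$ | $t$ | $(t^2H-b_0I)/t$ | $V_0$ |
| Prior 1 | $0$ | $\sqrt2\,t$ | $tH/\sqrt2$ | $I$ |

For small $\kappa$, the restrictions on $\Gamma$, $G$ and $\|\beta\|_2$ hold. Under both priors $\operatorname{tr}(V^{-1}G)=0$: for Prior 0 by the definition of $b_0$, and for Prior 1 because $\operatorname{tr}H=0$. By (B.5), $v=e_1/\operatorname{tr}(V^{-1})$. So both priors are supported on $\mathcal G(k+1,1)$, with $\|v\|_1\le1$.

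Under both priors, (B.5) gives $\operatorname{Cov}(D,Y)=t^2H$. Under Prior 1, $\operatorname{Var}(Y)=I+2t^2\Gamma$. Under Prior 0, the definition of $\Gamma$ gives
$$\operatorname{Var}(Y)=\big(V_0+2b_0t^2H-b_0^2I\big)+t^2\Gamma=I+2t^2\Gamma .$$
Hence $(D,Y)$ has the same covariance $\Psi=I+O(t^2)$ under both priors. Under each prior, its covariance with $Z_\ell$ is $a_\ell$ times a fixed matrix of norm $O(t)$. By Lemma B.6, both mixtures are within $o(1)$ of the same law $P_*^{\otimes n}$, and so within $o(1)$ of each other. Their values of $\beta_1$ differ by $|b_0|\ge ct^4$. ∎
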